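# Bias without exploration: A short proof of almost minimax optimal high probability bounds for adversarial linear bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zimmert and Lattimore (2022) proved that, in a $d$-dimensional linear bandit with an adaptive adversary, regret $O(d\sqrt{T\log(T/\delta)})$ is achievable with probability $1-\delta$. With $k$ actions their bound is $O(\sqrt{dT\log(k/\delta)})$. We give an elementary proof of both results, with explicit constants. The exponential in exponential weights is replaced by a quadratic polynomial, after which only two moments of the loss estimates matter. No optimal design, forced exploration or martingale concentration theorem is needed. The bounds follow from a difference of two squares and one application of Markov's inequality.

**Keywords:** Adversarial linear bandits, adaptive adversary, high probability bounds, multiplicative weights.

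## 1. Introduction

Fix a compact action set $\mathcal A$ that spans $\mathbb R^d$ (otherwise pass to its span), and put $\mathcal Y=\{y\in\mathbb R^d: |\langle a,y\rangle|\le 1\text{ for all }a\in\mathcal A\}$. In each of $T$ rounds, an adversary who knows all earlier rounds selects $y_t\in\mathcal Y$. Without seeing $y_t$, the learner draws $a_t\in\mathcal A$ and is told only $\ell_t=\langle a_t,y_t\rangle$. Write

$$\operatorname{Reg}_t(u)=\sum_{s=1}^t\langle a_s-u,y_s\rangle,\qquad \operatorname{Reg}_T=\max_{u\in\mathcal A}\operatorname{Reg}_T(u).$$

The main result of Zimmert and Lattimore (2022), cited below as ZL, is that some learner guarantees $\operatorname{Reg}_T=O(d\sqrt{T\log(T/\delta)})$ with probability at least $1-\delta$.

**Contributions** The rates below are due to ZL. What is new is the learner and the proof.

1. We prove the bound for general action sets (ZL, Theorem 5) and the bound for finite action sets (ZL, Theorem 6), with no additional assumptions or logarithmic factors.
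2. Our learner has one parameter and samples directly from its weights. The analysis uses no bound on the size of its loss estimates, so the theorems of John and of Kiefer and Wolfowitz are not needed.
3. We control the realized regret with a single supermartingale, instead of splitting it into estimated regret and several deviation terms.

**Related work** Dani et al. (2007) combined exponential weights with least-squares loss estimates. Bartlett et al. (2008) added a variance bias, following Auer et al. (2002), and obtained regret $\tilde O(d^{3/2}\sqrt T)$ with high probability.

ZL reached $\tilde O(d\sqrt T)$ in two ways. One uses follow the regularized leader (FTRL) with a log determinant potential. The other uses biased exponential weights and mixes in an optimal design (Kiefer and Wolfowitz, 1960), in the manner of Bubeck et al. (2012). This second argument, applied to a net, is the simplest earlier proof we know. Table 1 compares both with ours.

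More recently, Di and Gu (2026) extended the rate to corrupted feedback, using an optimal design and a more elaborate FTRL. Mayo (2026) obtained $\tilde O(\sqrt{dT})$ on the Euclidean ball.

| Proof | Exploration | Regret on estimated losses | Tail bounds |
|---|---|---|---|
| ZL, Theorem 5 | minimum volume ellipsoid | fixed point FTRL, log determinant stability | Azuma, two of Freedman type |
| ZL, Theorem 6 | Kiefer–Wolfowitz design | exponential weights bound | Azuma, three of Freedman type |
| This paper | none | not used | Markov, once |

*Table 1: The tools behind each proof. All three handle infinite action sets with a volumetric net.*

Several of our ingredients come from earlier work.

- Polynomial weight updates go back to Prod (Cesa-Bianchi et al., 2007). Zimmert and Marinov (2024) use them for finite-armed bandits.
- The polynomials $1\pm z+z^2/2$ are the device by which Catoni (2012) obtains exponential tails from two moments. Lemma 2 inserts the variance bias into them.
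- Controlling an exponential moment in each round is the idea of high probability exploration by optimization (Lattimore and Szepesvári, 2020; Foster et al., 2022). Condition (1) below is a close relative of the objective of Foster et al. They bound that objective by a minimax argument, whereas we verify (1) for an explicit update.
- Neu (2015) removed forced exploration from high probability bounds for finite-armed bandits, also without Freedman's inequality. That argument relies on nonnegative loss estimates.
- We append a constant coordinate to the actions, as ZL do. Our estimates then average to the observed loss, a property that Di and Gu (2026) also use.

**Notation** For $a\in\mathbb R^d$ let $\boldsymbol a=\binom a1\in\mathbb R^n$, where $n=d+1$. The pseudoinverse of a matrix $G$ is $G^+$. We write $\mathbb E_{t-1}$ for expectation conditional on $y_1,a_1,\dots,y_{t-1},a_{t-1},y_t$.

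## 2. Main techniques

The proof rests on two lemmas. The first reduces a high probability regret bound to an inequality about one round.

**Lemma 1** *Let $\mathcal C\subset\mathcal A$ have $k$ elements. Let $p_1$ be uniform on $\mathcal C$, and let $p_{t+1}$ be a strictly positive distribution on $\mathcal C$ determined by the first $t$ rounds. Suppose there are constants $\eta,c>0$ such that, for all $t\le T$ and $u\in\mathcal C$,*

$$\mathbb E_{t-1}\left[e^{\eta\ell_t}\,\frac{p_t(u)}{p_{t+1}(u)}\right]\le 1+\eta\langle u,y_t\rangle+c. \tag{1}$$

*Then for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\max_{u\in\mathcal C}\operatorname{Reg}_T(u)\le\frac{cT+\log(k^2/\delta)}{\eta}.$$

**Proof** Define

$$\Phi_t=\sum_{u\in\mathcal C}\frac{\exp(\eta\operatorname{Reg}_t(u)-ct)}{p_{t+1}(u)}.$$

The right side of (1) is at most $e^{\eta\langle u,y_t\rangle+c}$, so $\mathbb E_{t-1}[\Phi_t]\le\Phi_{t-1}$ and hence $\mathbb E[\Phi_T]\le\Phi_0=k^2$. By Markov's inequality, $\Phi_T\le k^2/\delta$ with probability at least $1-\delta$. Since $p_{T+1}(u)\le1$, we have $\exp(\eta\operatorname{Reg}_T(u)-cT)\le\Phi_T$ for every $u\in\mathcal C$. ■

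The second lemma supplies the factor by which the weights will be multiplied.

**Lemma 2** *Let $z$ be a random variable and $v$ a constant such that $\mathbb E[z^2]\le v$ and $\mathbb E[z]\ge-1/4$. Then $m=1-z+z^2/2+v$ satisfies*

$$m\ge\tfrac12\qquad\text{and}\qquad\mathbb E[1/m]\le1+\mathbb E[z].$$

**Proof** The first claim holds because $m=\frac12+\frac12(1-z)^2+v$. For the second, put $w=z^2/2+v$. Then

$$m\,(1+w+z)=(1+w)^2-z^2=1+2v+w^2\ge1+2v.$$

Dividing by $m(1+2v)$ and taking expectations gives

$$\mathbb E[1/m]\le\frac{1+\mathbb E[z]+\frac32v}{1+2v}\le1+\mathbb E[z],$$

where the last step uses $\frac32\le2(1+\mathbb E[z])$. ■

### 2.1. Motivation: why exploration can be dropped

Think of $z$ as a loss estimate multiplied by the learning rate. If each weight is multiplied by a factor $m$, then $p_t(u)/p_{t+1}(u)$ is the average factor divided by the factor of $u$. Condition (1) therefore asks for control of both $m$ and $1/m$.

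Biased exponential weights uses $m=e^{-z+v}$. Two moments of $z$ do not control the mean of this factor or of its reciprocal. The usual remedy is to bound $|z|$ by mixing an optimal design into the sampling distribution. For the factor in Lemma 2, both $m$ and $1/m$ lie below quadratics in $z$ on the whole real line, so two moments suffice.

## 3. Algorithms

We state the two guarantees first. Both are attained by Algorithm 1 below, and both hold for every $\delta\in(0,1)$ and every adaptive adversary.

**Theorem 3 (GENERAL ACTION SETS)** *There is a finite set $\mathcal C\subset\mathcal A$, depending only on $\mathcal A$ and $T$, such that Algorithm 1 run on $\mathcal C$ satisfies, with probability at least $1-\delta$,*

$$\operatorname{Reg}_T\le1+4\sqrt{(d+1)\,T\,\big(2d\log(3T)+\log(1/\delta)\big)}.$$

For $T\ge2$ the right side is at most $15\,d\sqrt{T\log(T/\delta)}$, which is the rate in Theorem 5 of ZL. Since $\operatorname{Reg}_T\le2T$, the choice $\delta=1/T$ also gives $\mathbb E[\operatorname{Reg}_T]=O(d\sqrt{T\log T})$.

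**Theorem 4 (FINITE ACTION SETS)** *If Algorithm 1 is run on any set $\mathcal C\subset\mathcal A$ with $k$ elements, then with probability at least $1-\delta$,*

$$\max_{u\in\mathcal C}\operatorname{Reg}_T(u)\le4\sqrt{(d+1)\,T\log(k^2/\delta)}.$$

For finite $\mathcal A$, taking $\mathcal C=\mathcal A$ gives the rate in Theorem 6 of ZL.

### 3.1. Quadratic weights

> **Algorithm 1: Quadratic weights**
>
> **Input:** a set $\mathcal C\subset\mathcal A$ with $k$ elements, and $\eta=\frac12\sqrt{\log(k^2/\delta)/(nT)}$
>
> Let $p_1$ be uniform on $\mathcal C$. For $t=1,\dots,T$:
>
> 1. Draw $a_t\sim p_t$ and observe $\ell_t$.
> 2. Let $G_t=\sum_{a\in\mathcal C}p_t(a)\,\boldsymbol a\boldsymbol a^\top$ and $K_t(a,b)=\boldsymbol a^\top G_t^+\boldsymbol b$.
> 3. For $a\in\mathcal C$, form the scaled estimate $z_t(a)=\eta\ell_tK_t(a,a_t)$ and the bias $v_t(a)=\eta^2K_t(a,a)$.
> 4. Set $p_{t+1}(a)\propto p_t(a)\,m_t(a)$, where $m_t(a)=1-z_t(a)+\frac12z_t(a)^2+v_t(a)$.

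Since $G_t^+$ is positive semidefinite, $v_t\ge0$ and $m_t\ge1/2$. Every $p_t$ is therefore strictly positive.

**Proof** [THEOREM 4] The claimed bound equals $8\eta nT$. If $\eta>1/4$, this exceeds $2T$ and there is nothing to prove, so assume $\eta\le1/4$. We verify (1) with $c=4\eta^2n$. Fix $t$ and $u\in\mathcal C$, and drop the index $t$ from $p,G,K,z,v,m$. All sums are over $\mathcal C$.

**Step 1: Two identities** Since $p$ is strictly positive, the range of $G$ contains $\boldsymbol a$ for every $a\in\mathcal C$. Hence, for $a\in\mathcal C$ and any affine function $f(b)=\boldsymbol b^\top\theta$,

$$\sum_bp(b)K(a,b)f(b)=\boldsymbol a^\top G^+G\,\theta=f(a). \tag{2}$$

Also,

$$\mathbb E_{t-1}[v(a_t)]=\sum_bp(b)v(b)=\eta^2\operatorname{Tr}(G^+G)\le\eta^2n. \tag{3}$$

**Step 2: The comparator** Apply (2) at $a=u$, first with $f=\langle\cdot,y_t\rangle$ and then with $f=K(u,\cdot)$. As $|\ell_t|\le1$, this gives

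$$\mathbb E_{t-1}[z(u)]=\eta\langle u,y_t\rangle\ge-\tfrac14,\qquad\mathbb E_{t-1}[z(u)^2]\le v(u).$$

The bias $v(u)$ does not depend on $a_t$, so Lemma 2 yields

$$\mathbb E_{t-1}[1/m(u)]\le1+\eta\langle u,y_t\rangle. \tag{4}$$

**Step 3: The normalizer** Apply (2) at $a=a_t$, first with $f=1$ and then with $f=K(a_t,\cdot)$. As $K$ is symmetric, this gives

$$\sum_bp(b)z(b)=\eta\ell_t,\qquad\sum_bp(b)z(b)^2\le v(a_t).$$

By (3), the normalizer $Z=\sum_bp(b)m(b)$ is therefore at most $1-\eta\ell_t+\frac12v(a_t)+\eta^2n$. Since $e^x(1-x)\le1$ for all $x$ and $e^{\eta\ell_t}\le e^{1/4}\le\frac43$,

$$e^{\eta\ell_t}Z\le1+\tfrac43\left(\tfrac12v(a_t)+\eta^2n\right). \tag{5}$$

**Step 4: Combining** Divide (5) by $m(u)$ and use $m(u)\ge1/2$ in the second term:

$$e^{\eta\ell_t}\frac{p_t(u)}{p_{t+1}(u)}=\frac{e^{\eta\ell_t}Z}{m(u)}\le\frac1{m(u)}+\tfrac43\left(v(a_t)+2\eta^2n\right).$$

By (3) and (4), the conditional expectation of the right side is at most $1+\eta\langle u,y_t\rangle+4\eta^2n$, which is (1). Lemma 1 now gives, with probability at least $1-\delta$,

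$$\max_{u\in\mathcal C}\operatorname{Reg}_T(u)\le4\eta nT+\frac{\log(k^2/\delta)}\eta=4\sqrt{nT\log(k^2/\delta)}.\qquad■$$

### 3.2. General action sets

It remains to apply the standard volume argument.

**Proof** [THEOREM 3] Because $\mathcal A$ is bounded and spans $\mathbb R^d$, the formula $\|x\|=\max_{y\in\mathcal Y}\langle x,y\rangle$ defines a norm. Its unit ball contains $\mathcal A$.

Consider a subset of $\mathcal A$ whose pairwise distances exceed $1/T$. The balls of radius $1/(2T)$ around its points are disjoint and lie in the ball of radius $1+1/(2T)$ around the origin. Comparing volumes, the subset has at most $(2T+1)^d\le(3T)^d$ points.

Let $\mathcal C$ be a largest such subset. Every $u\in\mathcal A$ is within distance $1/T$ of some $u'\in\mathcal C$, and then

$$\operatorname{Reg}_T(u)\le\operatorname{Reg}_T(u')+T\|u'-u\|\le\operatorname{Reg}_T(u')+1.$$

Now apply Theorem 4 with $\log k\le d\log(3T)$. ■

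## 4. Discussion

The biased exponential weights learner of ZL has two safeguards, a variance bias and forced exploration. With a quadratic update, the bias alone is enough. This bears on a question of Neu (2015), who asked whether implicit exploration could help in linear bandits. Algorithm 1 dispenses with the exploration distribution while keeping the unbiased least-squares estimate.

We have reproved the regret guarantees of ZL with a different learner, and we make no claim about their particular algorithms. Algorithm 1 uses $O(kd^2+d^3)$ arithmetic operations per round, and the net in Theorem 3 can be exponentially large in $d$. No efficient implementation is given for the two near-optimal learners of ZL either. Their separate polynomial time result, with the weaker rate $O(d^2\sqrt T\log(T/\delta))$, is not treated here.
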